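# MULTI-ARMED BANDITS WITH SWITCHING COSTS: AN EXACT REDUCTION FOR SKIP-FREE ARMS

Claude

*Autonomous unpublished manuscript*

We study discounted bandits with switching costs in continuous time, for arms that move downwards continuously, such as diffusions and spectrally positive Lévy processes with increasing rewards. When the arms start in balance, for instance with equal Gittins indices, the problem is shown to be equivalent to a deterministic deteriorating bandit. An optimal strategy fixes in advance the order of the arms and the levels at which they are left. This holds for any number of different arms and for costs of any size. Without balance the equivalence can fail, but it remains correct to first order for small costs, and we identify the constant in the loss.

**1. Introduction.** The index theorem of Gittins and Jones [10] is well understood in continuous time [2, 9, 12, 14]. In the form given by Kaspi and Mandelbaum [14], it says that every bandit is equivalent to a deteriorating one, and that an arm is never left during an excursion of its index from its minimum. For diffusions, the resulting strategy switches infinitely often in a finite time. Any charge for switching rules it out.

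Much less is known when there is such a charge. Banks and Sundaram [3] proved that no index attached to the individual arms is optimal in general. Asawa and Teneketzis [1] introduced a switching index, which gives a partial description of optimal strategies and a heuristic; see also [15]. There are constant-factor approximations for related models [11], and an exact solution for a class of deterministic two-armed bandits [8]. Index theorems survive when the permitted switching times are imposed from outside [4, 16]. We know of no exact solution for a finite number of diffusion arms with freely chosen, costly switches.

We show that the reduction to a deteriorating bandit survives switching costs, for skip-free arms that start in balance, and that the equivalent bandit is deterministic (Theorem 1). The difficulty lies in the value of information. Leaving an arm in the middle of an excursion reveals how much that arm has to offer, and this can save a later switch. We give an example in which it is profitable. We then prove that, from a balanced start, it never is. For an arbitrary start it is negligible when the costs are small, and this gives the exact asymptotics of the loss (Theorem 2).

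Section 2 contains the model and the results. Section 3 replaces strategies by discrete supermartingales. The two theorems are proved in Sections 4 and 5.

## 2. Problem formulation and solution.

2.1. *Primitives.* There are $d\ge2$ arms $(Z^k,\mathscr F^k)$. The filtrations are independent and satisfy the usual hypotheses. The progressive process $Z^k(t)\ge0$ is the reward rate of arm $k$ after it has been pulled for $t$ units of time. The discount rate is 1. As in [14], $P$ denotes both probability and expectation.

An arm is *skip-free* if there are an adapted càdlàg process $Y$ in $(0,\infty)$ and a convex function $\rho:[0,\infty)\to[0,\infty)$, with $\rho(0)=0$, such that:

1. $Y(0)=1$, $Y$ has no negative jumps, and $e^{-t}/Y(t)$ is a local martingale.
2. For every stopping time $\tau$, on $\{\tau<\infty\}$,
$$P\Big[\int_\tau^\infty e^{-(t-\tau)}Z(t)\,dt\,\Big|\,\mathscr F(\tau)\Big]=\frac{\rho(Y(\tau))}{Y(\tau)}.\tag{1}$$

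All arms are assumed skip-free. We call $Y$ the *level*, and write $g$ for the left derivative of $\rho$. Let $\sigma_b$ be the first passage time of $Y$ to $b\in(0,1]$, and let $\sigma_0=\infty$. Optional stopping and (1) give
$$Pe^{-\sigma_b}=b,\qquad P\int_{\sigma_b}^\infty e^{-t}Z(t)\,dt=\rho(b).\tag{2}$$

The main examples have $Z=z(X)$, where $z\ge0$ is nondecreasing and the expected discounted reward is finite.

* Let $X$ be a regular diffusion with natural endpoints, speed measure $\mathsf m$ and decreasing 1-harmonic function $\phi$. Take $Y=\phi(X(0))/\phi(X)$. The Green function formula shows that the value of $g$ in state $x$ is $\int_{y\ge x}z\phi\,d\mathsf m/\int_{y\ge x}\phi\,d\mathsf m$, which is nondecreasing (compare [12]).
* Let $X$ be a Lévy process without negative jumps that is not a subordinator. Take $Y=e^{\nu X}$, where $Pe^{-\nu X(t)}=e^t$ and $\nu>0$. By the Wiener–Hopf factorization, the value of $g$ in state $x$ is $Pz(x+\overline X)$, where $\overline X$ is the supremum of $X$ up to an independent unit exponential time (compare [13]).

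The Gittins index of a skip-free arm is $g(Y)$. The value without switching costs, formula (8) of [14], becomes
$$V=\int_{(0,1)^d}\bigvee_{k=1}^d g_k(x_k)\,dx.\tag{3}$$

2.2. *Strategies.* A strategy $T$ is a sequence of *runs*. Run $n$ pulls arm $k_n$ for a time $\tau_n\in[0,\infty]$, and $t_n=\tau_1+\dots+\tau_n\uparrow\infty$. The vector $S_n$ of times allocated in the first $n$ runs must be a stopping point:
$$\{S_n\le s\}\in\mathscr F(s)=\bigvee_k\mathscr F^k(s_k),\qquad s\in[0,\infty]^d.$$
The arm $k_n$ must be $\mathscr F(S_{n-1})$-measurable.

A run that ends is a *departure*, and a departure from arm $k$ costs $c_k\ge0$. Thus
$$v(T)=P\sum_n\Big[\int_{t_{n-1}}^{t_n}e^{-t}Z^{k_n}\big(S^{k_n}_{n-1}+t-t_{n-1}\big)\,dt-c_{k_n}e^{-t_n}\Big].\tag{4}$$
We also allow a limit $m_k\le\infty$ on the number of departures from arm $k$. Let $V(c,m)$ be the supremum of $v(T)$ under these limits, and write $V(c)$ when there are none.

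2.3. *Deteriorating bandits.* For $x\in[0,\infty)^d$, put $|x|=\prod_kx_k$ and $|x^{-i}|=\prod_{k\ne i}x_k$. Define
$$R_k(b,a)=\rho_k(a)-\rho_k(b)-c_kb,\qquad a,b\ge0.$$

A *timetable* is a deterministic sequence $x_0=(1,\dots,1),x_1,\dots$ in which step $n$ lowers one coordinate $k_n$ from $a_n$ to $b_n$. Either it stops at the first $b_n=0$, or it is infinite and $|x_n|\to0$. As a strategy, its $n$th run pulls arm $k_n$ until $Y^{k_n}$ reaches $b_n$. By (2) and independence, its value is
$$\sum_n|x_{n-1}^{-k_n}|\,R_{k_n}(b_n,a_n).\tag{5}$$
The *rate* of run $n$ is $R_{k_n}(b_n,a_n)/(a_n-b_n)$. Term $n$ of (5) is this rate times the volume of the slab $[0,x_{n-1}]\setminus[0,x_n]$.

Let $W(c,m)$ be the supremum of (5) over finite timetables that respect the limits. Timetables are exactly the strategies of the deterministic deteriorating bandit with $Z^k(t)=g_k(e^{-t})$, and $W(c,m)$ is the value of that bandit.

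2.4. *Solution.* The bandit is *balanced* if there is a number $\gamma_0$ such that
$$R_k(b,1)\le\gamma_0(1-b)\qquad\text{for all }b\ge0\text{ and all }k.\tag{6}$$
By convexity, this holds if each initial index $g_k(1)$ is within $c_k$ of the largest. In particular, it holds for arms that are a priori identical.

A *ladder* $\Pi$ is a family of finite sets $\Pi_k\subset(0,1)$. Each $\Pi_k$ cuts $(0,1)$ into intervals. On such an interval $(b,a)$, let $r_k^\Pi=R_k(b,a)/(a-b)$.

THEOREM 1. *For a balanced bandit,*
$$V(c,m)=W(c,m)=\sup_{\Pi:\ \#\Pi_k\le m_k}\int_{(0,1)^d}\bigvee_{k=1}^dr_k^\Pi(x_k)\,dx.\tag{7}$$
*If each arm has $c_k>0$ or $m_k<\infty$, then some timetable is optimal among all strategies, and its runs can be taken to have nonincreasing rates.*

An optimal strategy therefore still follows the leader, among indices that have been replaced by step functions. The steps of each arm depend on the other arms, so there is no conflict with [3]. For $c=0$, the last expression in (7) is the optimal welfare in the auction with bounded communication of Blumrosen, Nisan and Segal [5].

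REMARK. Set-up costs are included. Paying $c_k'$ at the start of each run of arm $k$ is the same as paying it on departure and lowering $Z^k$ by $c_k'$. A common constant can then be added to all rewards to keep them nonnegative. Equal initial indices in the original problem imply (6) in the transformed one.

EXAMPLE. Balance cannot be dropped. Let $Z^1$ be the posterior probability that a Brownian motion has drift $h$ rather than 0, with prior $1/2$. Let arm 2 pay at rate 3 for a time $\log2$, and at rate $1/2$ thereafter. Take $c=(0,1/8)$. As $h\to\infty$, $g_1\to1_{(1/2,1)}$ in $L^1(0,1)$, the values (5) converge uniformly, and $V\to15/8$.

In the limit, suppose that a timetable ends its first run of arm 2 at level $y$, with arm 1 at level $x$ (take $x=0$ if arm 2 is never pulled). Comparing its slabs with (3), it loses at least
$$(1-x)+\tfrac12(x-\tfrac12)^+(\tfrac12-y)^++\tfrac18xy\ \ge\ \tfrac1{16}.$$
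Now pull arm 1 briefly, leave it whatever is observed, and return after time $\log2$ only if it looked good. This strategy loses $1/32$ in the limit.

2.5. *Small costs.* Let $\kappa_k$ be the random variable $g_k(x_k)$, for $x$ uniform on $(0,1)^d$. Let $F_k$ be its distribution function, $F=\prod_kF_k$, and $\lambda_k=F_k'/F_k$, where $F_k'$ is the almost everywhere derivative.

For a finite set $\Pi_k\subset(0,L)$, let $\bar x_k$ be the midpoint of the interval of $(0,L)\setminus\Pi_k$ that contains $x_k$. For $\lambda\in[0,\infty)^d$, put
$$K_L(\lambda)=\inf_\Pi\Big\{\sum_{i<j}\lambda_i\lambda_j\int_0^L\!\!\int_0^L(x_i\vee x_j-\bar x_i\vee\bar x_j)\,dx_i\,dx_j+\sum_kc_k\#\Pi_k\Big\}.\tag{8}$$
With $C=\sum_kc_k$, concatenation gives $K_{L+L'}\le K_L+K_{L'}+C$. Hence $K=\lim K_L/L$ exists, as $L\to\infty$ through the integers.

THEOREM 2. *For any skip-free arms, balanced or not,*
$$\lim_{\varepsilon\downarrow0}\frac{V-V(\varepsilon c)}{\varepsilon^{2/3}}=\int_{\{F>0\}}F(\gamma)\,K(\lambda(\gamma))\,d\gamma,\tag{9}$$
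*and timetables attain this limit. For two arms,*
$$K=\big[\tfrac9{32}\lambda_1\lambda_2(c_1+c_2)^2\big]^{1/3}.$$
*For $d$ arms with equal $\lambda_k$ and equal $c_k$,*
$$K=\big[\tfrac9{32}\,d^2(d-1)^2\lambda_1^2c_1^2\big]^{1/3}.$$

The exponent is what one expects from a loss of order $m^{-2}$ with $m$ thresholds, as in [5]. The point of Theorem 2 is the exact constant for each given bandit, against all strategies.

## 3. Reduction.

3.1. *Gambles.* Making the $N$th run of a strategy infinite forfeits an amount that vanishes as $N\to\infty$. It therefore suffices to consider strategies with a bounded number of runs.

A *gamble* is an adapted sequence $u_0=(1,\dots,1),\dots,u_N=0$ in $[0,\infty)^d$, under a probability $Q$, whose coordinates are supermartingales. At step $n$, only one predictably chosen coordinate $k_n$ moves, from $a_n$ to $b_n$. Unlike a timetable, a gamble may move upwards. The following is a multi-armed form of the $h$-transform used in optimal stopping [7].

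PROPOSITION 3. *For every strategy $T$ with a bounded number of runs, there is a gamble such that*
$$v(T)=Q\sum_n|u_{n-1}^{-k_n}|\,R_{k_n}(b_n,a_n).\tag{10}$$
*The variables $|u_n^{-k}|\rho_k(u_n^k)$ are integrable. If $T$ respects the limits, then at most $m_k$ steps of coordinate $k$ end with $|u_n|>0$.*

PROOF. Put $u_n^k=Y^k(S_n^k)$ and $\Lambda_n=e^{-t_n}/|u_n|$, with $\Lambda_n=0$ when $t_n=\infty$. Let $P_n$ denote conditional expectation given $\mathscr F(S_n)$.

Following [14], enlarge $\mathscr F^i$ by the entire history of the other arms. This preserves conditions 1 and 2, and makes each $S_n^i$ a stopping time. Optional stopping, and the inequality $t_n\ge t_{n-1}$, give
$$P_{n-1}\Lambda_n\le\Lambda_{n-1},\qquad P_{n-1}[\Lambda_nb_n]\le\Lambda_{n-1}a_n.$$
By (1), term $n$ of (4) has conditional expectation
$$|u_{n-1}^{-i}|\big(\Lambda_{n-1}\rho_i(a_n)-P_{n-1}[\Lambda_n(\rho_i(b_n)+c_ib_n)]\big),\qquad i=k_n.$$

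Adjoin an integer variable $\zeta$, and define
$$Q(A;\zeta=n)=P[\Lambda_{n-1}-P_{n-1}\Lambda_n;A].$$
Then $Q$ is a probability, and $Q(A;\zeta>n)=P[\Lambda_n;A]$ for $A\in\mathscr F(S_n)$. At step $\zeta$, send the moving coordinate to 0. Then send the others to 0, one at a time. Let the information at step $n$ be $\mathscr F(S_n)$ on $\{\zeta>n\}$, and $\mathscr F(S_{j-1})$ on $\{\zeta=j\}$, $j\le n$.

The displays show that this is a gamble which satisfies (10). The limits carry over by absolute continuity. Finally, (1) gives $Q[|u_n^{-k}|\rho_k(u_n^k)]\le\rho_k(1)$. □

3.2. *Monotone rates.* A short run has a low rate, because of its cost, so the rates on a ladder need not be monotone. We remove this defect by subsidizing short runs.

Suppress the identifier $k$. Put $s(0)=0$ and
$$s(a)=\sup_{0\le b<a}\frac{R(b,a)}{a-b}.$$
This is the analogue, for a cost paid on departure, of the switching index of [1]. By convexity, $s$ is nondecreasing and $0\le s\le g$. For $b<a$, define
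$$\hat R(b,a)=\max\{R(b,a),\ s(b)(a-b)\},\qquad\hat r(b,a)=\frac{\hat R(b,a)}{a-b}.$$
Considering the two terms of the maximum separately, one finds, for $p<b<q$,
$$s(b)\le\hat r(b,q)\le s(q),\qquad0\le\rho(q)-\rho(b)-\hat R(b,q)\le cb,\tag{11}$$
$$\hat R(p,q)-\hat R(b,q)\le\rho(b)-\rho(p)+c(b-p),\tag{12}$$
$$\hat R(p,q)\le\hat R(p,b)+\hat R(b,q)+cb.\tag{13}$$
By (11), the rates $\hat r$ of the intervals of any partition are nondecreasing in the level. The *subsidized value* of a timetable is (5) with $\hat R$ in place of $R$.

PROPOSITION 4. *A finite timetable that respects the limits has subsidized value at most $W(c,m)$.*

PROOF. We remove the subsidies one at a time, starting with the last, without adding departures. Suppose that the last subsidized run takes arm $i$ from $a$ to $b>0$. Divide all payoffs by the product of the other levels at that time. The run then earns $s(b)(a-b)$.

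The rest of the timetable has value $\int_0^by(x)\,dx$, where $y(x)=A(x)+\omega(x)g(x)$. Here $\omega(x)$ is the weight of the run of arm $i$ that passes level $x$, and is 0 if there is none. The term $A(x)$ collects the coefficients of $x_i$ in all the net payoffs of other arms, and in the departure costs of arm $i$, incurred before level $x$ is passed. Both $A$ and $\omega$ are constant between successive stopping levels of arm $i$.

Suppose first that $y(x_0)\ge s(b)$ at some $x_0$ that is not a stopping level. Omit the subsidized run, and raise by $a-b$ all later stopping levels of arm $i$ that exceed $x_0$. Since $g$ is nondecreasing, the new value is at least $\int_0^by+s(b)(a-b)$.

Otherwise, $y<s(b)$ almost everywhere. Given $\eta>0$, choose $b'<b$ with $R(b',b)\ge s(b)(b-b')-\eta$. Replace the subsidized run by an ordinary run from $a$ to $b'$, and omit the later runs of arm $i$ that end at or above $b'$. This does not lower $y$ on $(0,b')$. The new value is at least
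$$s(b)(a-b')-\eta+\int_0^{b'}y\ \ge\ s(b)(a-b)+\int_0^by-\eta.$$
As $\eta$ is arbitrary, the result follows. □

**4. Proof of Theorem 1.** Write $W=W(c,m)$. We record the levels at which a gamble has stopped, and compare the gamble with the best timetable that uses only these levels. The comparison is made for all values of a retirement reward, a device that goes back to Whittle [17].

4.1. *The potential.* A *grid* $\Pi$ consists of finite sets $\Pi_k\subset(0,1]$, each containing 1. Its *cells* are the intervals between consecutive points of $\Pi_k$. A *path* is a finite, possibly empty, initial segment of a timetable whose levels all lie in the grid. For $t\ge0$, let
$$M(t)=\max\{\text{subsidized value of the path}+t|z|\},$$
where the maximum is over paths and $z$ is the endpoint. The function $M$ is increasing, convex and piecewise linear. If a path is optimal at $t$, then its $|z|$ is a subgradient at $t$.

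Let $\psi_k(t)$ be the lower end of the lowest cell of arm $k$ whose rate $\hat r$ exceeds $t$, or 1 if there is no such cell. Every path that is optimal at $t$ satisfies
$$z_k\le\psi_k(t),\tag{14}$$
since otherwise appending the next cell would improve it. In particular, $M'\le\prod_k\psi_k$.

A *state* is a pair $(\Pi,u)$ in which each $u_k$ belongs to $\Pi_k$ or exceeds 1. Put $\varphi_k=\psi_k\vee u_k$. Let $E_k$ be the sum of $\rho_k(q)-\rho_k(p)-\hat R_k(p,q)$ over the cells $(p,q)$ of arm $k$, and set
$$B_k=E_k+\int_0^{\gamma_0}(1-\varphi_k)\,dt-\rho_k(1)+\rho_k(u_k)+c_ku_k1_{\{u_k>1\}}.$$

We claim that $B_k\ge0$. By (6) and (11), all cell rates lie in $[0,\gamma_0]$. If $u_k\le1$, the integral is therefore the sum of $\hat R_k$ over the cells above $u_k$, and $B_k$ is the part of $E_k$ that comes from the cells below $u_k$. If $u_k>1$, the integral is $\gamma_0(1-u_k)$, and $B_k\ge E_k$ by (6).

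Define
$$H(\Pi,u)=W-M(0)+|u|\int_0^{\gamma_0}\Big(1-\frac{M'}{\prod_k\varphi_k}\Big)dt+\sum_k|u^{-k}|B_k.\tag{15}$$
Then $H\ge W-M(0)$. In the initial state, $\Pi_k=\{1\}$, $u_k=1$ and $M(t)=t$, so $H=W$.

Fix a state and an arm $i$, and put $a=u_i$, $U=|u^{-i}|$. For $b>0$, form a new state by replacing $a$ with $b$ and, if $b<1$, adding $b$ to $\Pi_i$. A superscript $+$ refers to this state. Note that $M^+\ge M$.

PROPOSITION 5. *There is a $\theta\ge0$, depending only on the state and on $i$, such that*
$$UR_i(b,a)+H^+\le H+\theta(b-a)\qquad\text{for all }b>0.\tag{16}$$

We suppress $i$ in $R,\rho,c,s,\psi,\varphi$ and $E$. The main case is an upward move into the interior of a cell. It requires the following estimate of what the new level adds to $M$.

4.2. *Splitting a cell.* Let $(p,q)$ be a cell of arm $i$, and let $p<b<q$. Put
$$r=\hat r(p,q),\qquad r_1=\frac{R(b,q)}{q-b},\qquad r_0=\frac{\rho(b)-\rho(p)}{b-p}+c,\qquad\chi=\frac bq.$$

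LEMMA 6. *Suppose that $\hat R(p,q)=R(p,q)$ and $r_1>r$. Then, for all $t\ge0$,*
$$\begin{aligned}\chi M^+(t)+(1-\chi)M^+(t\wedge r_1)\ \ge\ &\chi M(t)+(1-\chi)M(t\wedge r)\\&+\frac{b-p}p\,[M(t\wedge r)-M(t\wedge r_0)].\end{aligned}\tag{17}$$

PROOF. The hypotheses give
$$e:=(b-p)(r-r_0)=(q-b)(r_1-r)>0,\qquad s(p)\le r_0<r<r_1\le s(q).$$
Hence $\psi=p$ on $[r_0,r)$ and $\psi=q$ on $[r,r_1)$.

Consider a path that is optimal at some $t>r_0$ and has $z_i\le p$. Let its last run of arm $i$ start at $y$, with the product of the other levels then equal to $\omega\ge|z^{-i}|$. Everything after this run, including retirement, is proportional to $z_i$. Write its value as $z_i\omega t_1$. Then $t_1\ge t$, since the path could have retired at once.

If $z_i<p$, raise the end of this run to $y\wedge p$. By (11) or (12), this loses at most $\omega r_0$ per unit of level, and it gains $\omega t_1$. That contradicts optimality, so $z_i=p$ and $y\ge q$. Now raise the end of the run to $b$, and change the retirement reward to $t'\ge t$. By (12),
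$$M^+(t')\ge M(t)+|z^{-i}|\,[(b-p)(t-r_0)+b(t'-t)].\tag{18}$$

For $t\le r_0$, (17) follows from $M^+\ge M$. For $r_0<t\le r$, some optimal path has $z_i=p$; this follows from (14), and at $t=r$ by continuity. Convexity gives
$$M(t)-M(r_0)\le p|z^{-i}|(t-r_0),$$
so (17) follows from (18) with $t'=t$.

Let $t>r$, and let $Z$ be the value of $|z^{-i}|$ for the path just chosen at $r$. The right side of (17) is at most
$$\chi M(t)+(1-\chi)M(r)+Ze,\tag{19}$$
and (18) reads
$$M^+(t')\ge M(r)+Ze+Zb(t'-r),\qquad t'\ge r.\tag{20}$$
If $t\ge r_1$, use (20) at $t'=r_1$, together with $M^+(t)\ge M(t)$ and $(1-\chi)b(r_1-r)=\chi e$.

It remains to show, for $r<t<r_1$, that $M^+(t)$ is at least (19). If $M(t)-M(r)\le qZ(t-r)$, this follows from (20). Otherwise, by convexity, a path that is optimal at $t$ has $|z|\ge qZ$. It also has $z_i\in\{p,q\}$. If $z_i=q$, append the run from $q$ to $b$. If $z_i=p$, use (18). Either way,
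$$M^+(t)\ge M(t)+Z(q-b)(r_1-t).$$
Take $\chi$ times this inequality and $1-\chi$ times (20) at $t'=t$. The right sides add up to (19). □

4.3. *Proof of Proposition 5.* All integrals without limits are over $[0,\gamma_0]$. Let $\mu=\prod_{j\ne i}u_j/\varphi_j$. For a nondecreasing step function $\varphi\ge x$, put
$$\Phi(f,\varphi,x)=-U\int(\varphi-x)\,dt-f(0)-\int\mu\,\frac x\varphi\,f'\,dt.$$
The last two terms equal $-Pf(\tau)$, for a variable $\tau$ in $[0,\gamma_0]$ with tail $\mu x/\varphi$. So $\Phi$ is nonincreasing in $f$. With a constant $A$ that does not depend on $\varphi$ or $x$,
$$\Phi(M,\varphi,x)=A-\int(\varphi-x)\Big(U-\frac{\mu M'}\varphi\Big)dt.\tag{21}$$
By (14), $w=U-\mu M'/\psi\ge0$. Put
$$\ell(x)=\Phi(M,\psi\vee x,x)=A-\int(\psi-x)^+w\,dt.$$

Let $t_*=s(a)$ if $a\le1$, and $t_*=\gamma_0$ otherwise. By (11), $\psi\le a$ on $[0,t_*)$ and $\psi\ge a$ on $(t_*,\gamma_0]$. With $\theta_1=\int_{t_*}^{\gamma_0}w\,dt$, it follows that
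$$\ell(a)+\theta_1(b-a)-\ell(b)=\int_0^{t_*}(\psi-b)^+w\,dt+\int_{t_*}^{\gamma_0}(b-\psi)^+w\,dt\ge0.\tag{22}$$

Take $\theta=\theta_1+\sum_{j\ne i}UB_j/u_j$. On substituting (15) into (16), the terms $\rho(a)$ and $\rho(b)$ cancel. It suffices to prove
$$U\big(E^+-E-cb1_{\{b\le1\}}\big)+\Phi(M^+,\varphi^+,b)\le\ell(a)+\theta_1(b-a).\tag{23}$$

If $b\in\Pi_i$ or $b>1$, the grid does not change, and (23) follows from (22). Suppose from now on that $b$ is a new grid point. By (11) and (13), $E^+-E\le cb$. Let $q$ be the next grid point above $b$, and let $r'=\hat r(b,q)$. For $0\le y\le s(q)$, define
$$\varphi^y=b\ \text{ on }[0,y),\qquad\varphi^y=\psi\vee q\ \text{ on }[y,\gamma_0].$$
Then $\varphi^+=\varphi^{r'}$.

*Downward moves.* If $b<a$, then $r'\le s(q)\le t_*$. In (21), with $\varphi=\varphi^+$ and $x=b$, the integrand vanishes before $r'$ and is nonnegative afterwards. After $t_*$ it equals $(\psi-b)w$. Therefore
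$$\Phi(M^+,\varphi^+,b)\le A-\int_{t_*}^{\gamma_0}(\psi-b)w\,dt=\ell(a)+\theta_1(b-a),$$
which gives (23).

*Upward moves.* If $b>a$, then $b$ lies in a cell $(p,q)$ with $p\ge a$. Use the notation of Section 4.2, and write $\Phi(f;y)=\Phi(f,\varphi^y,b)$. Then $\Phi(M;r)=\ell(b)$. Since $\psi\le q$ on $[0,s(q))$,
$$\frac\partial{\partial y}\Phi(f;y)=(q-b)\Big(U-\frac{\mu(y)f'(y)}q\Big).\tag{24}$$
This is at most $U(q-b)$ for increasing $f$, and it is nonnegative for $f=M$. The latter settles (23) when $r'\le r$. Assume that $r'>r$, and note that
$$E^+-E=\hat R(p,q)-\hat R(p,b)-r'(q-b).$$

If $\hat R(p,q)>R(p,q)$, then $r=s(p)$, and so $E^+-E\le-(r'-r)(q-b)$. By (24), the left side of (23) is at most $\Phi(M^+;r)\le\ell(b)$, as required.

If $\hat R(p,q)=R(p,q)$, then $E^+-E-cb\le-(r'-r_1)(q-b)$. By (24), the left side of (23) is at most $\Phi(M^+;r\vee r_1)$. This suffices unless $r_1>r$, which is the situation of Lemma 6.

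In that situation, let $\tau$ have tail $\mu q/(\psi\vee q)$ on $[0,\gamma_0)$, with $\tau\le\gamma_0$. This tail equals $\mu$ before $r_1$. The last two terms in the definition of $\Phi(f;y)$ equal $-P[\chi f(\tau)+(1-\chi)f(\tau\wedge y)]$. Taking expectations in (17) at $t=\tau$, we obtain
$$\Phi(M^+;r_1)-\ell(b)\le Ue-\frac{b-p}p\int_{r_0}^r\mu M'\,dt=\int_{r_0}^r(b-\psi)w\,dt.$$
Since $t_*\le s(p)\le r_0$, the last integral is at most the right side of (22). This proves (23). □

4.4. *Conclusion.* If each $\Pi_k$ has at most $m_k$ points other than 1, then $M(0)\le W$. Indeed, complete the path by an infinite run and apply Proposition 4. For such grids, $H\ge0$.

Inequality (16) then also holds at $b=0$, with $H^+=0$. To see this, take $b$ below all the points of $\Pi_i$. A path that reaches $b$ earns at most $\gamma_0b$ afterwards, and making the run to $b$ infinite does not lower its payoff. Thus $M^+(0)\le W+\gamma_0b$ and $H^+\ge-\gamma_0b$. Now let $b\downarrow0$. In particular, $\theta a\le H$, which ensures integrability in the next step.

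Follow the gamble of Proposition 3, updating the state at each step, and put $H=0$ once $|u_n|=0$. By (16), the accumulated payoff plus $H$ is a $Q$-supermartingale. It starts at $W$. Hence $v(T)\le W$, and $V(c,m)=W$.

For the second equality in (7), note that (5) integrates, over each slab, one of the functions $r_k^\Pi$ of the timetable's own ladder. This gives one inequality. Conversely, given a ladder, run its intervals in decreasing order of $\hat r$, which (11) permits. The subsidized value is $\int\bigvee_k\hat r_k\ge\int\bigvee_kr_k^\Pi$, and Proposition 4 applies.

Finally, suppose that each arm has $c_k>0$ or $m_k<\infty$, and take a maximizing sequence of timetables. Their total costs $\sum_nc_{k_n}|x_n|$ are bounded, so $|x_n|=O(1/n)$ uniformly. The payoff after run $n$ is at most $|x_n|\max_kg_k(1)$. A diagonal subsequence therefore converges to an optimal timetable. Delete its empty runs and merge consecutive runs of the same arm. Interchanging two adjacent runs, with rates $r$ and then $r'$, changes (5) by a positive multiple of $r'-r$. So the rates are nonincreasing. □

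**5. Proof of Theorem 2.** We localize, as in high-resolution quantization theory [6]. Fix an integer $L$, put $\delta=\varepsilon^{1/3}$, and divide $(0,\infty)$ into *windows* $J=(\gamma_-,\gamma_+]$ of length $L\delta$.

5.1. *One window.* Put $\alpha_k=F_k(\gamma_-)$ and $\beta_k=F_k(\gamma_+)$. Given finite sets $\Pi_k\subset(\alpha_k,\beta_k)$, let $\bar g_k$ be the average of $g_k$ over each of the resulting intervals, and let
$$S_{ij}(\Pi)=\int_{\alpha_i}^{\beta_i}\!\int_{\alpha_j}^{\beta_j}(g_i\vee g_j-\bar g_i\vee\bar g_j)\ge0.$$

Call $\gamma$ *regular* if $F(\gamma)>0$ and every $F_k$ is differentiable at $\gamma$. Call arm $k$ *active* there if $F_k'(\gamma)>0$. For the window that contains a regular $\gamma$,
$$\inf_\Pi\Big\{\sum_{i<j}\frac{S_{ij}(\Pi)}{F_i(\gamma)F_j(\gamma)}+\varepsilon\sum_kc_k\#\Pi_k\Big\}=\varepsilon K_L(\lambda(\gamma))+o(\varepsilon),\tag{25}$$
whether the sums are over all arms or over the active ones. Indeed, $\beta_k-\alpha_k=L\delta F_k'(\gamma)+o(\delta)$. For an active arm, an affine map of $(\alpha_k,\beta_k)$ onto $(0,L)$ turns $g_k$ into $\gamma_-+\delta x+o(\delta)$, uniformly in $x$. A pair that includes an inactive arm contributes $o(\delta^3)$. These errors are uniform in $\Pi$.

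5.2. *Upper bound.* Take a ladder that contains the levels $\alpha_k,\beta_k$ of all windows, and run its intervals in decreasing order of $\bar g_k$. Before costs, this earns $\int\bigvee_k\bar g_k$. A departure that ends an interval of window $J$ is discounted by at most $F(\gamma_+)$. Hence $V-W(\varepsilon c,\infty)\le\sum_Jb(J)$, where the sum is over the windows that meet $[0,\max_kg_k(1)]$ and
$$b(J)=\inf_\Pi\Big\{\int_{\{\bigvee\kappa_k\in J\}}\Big(\bigvee_kg_k-\bigvee_k\bar g_k\Big)+\varepsilon F(\gamma_+)\sum_kc_k(\#\Pi_k+1)\Big\}.$$

The event that only one $\kappa_k$ lies in $J$ contributes nothing to the integral. At a regular $\gamma$, the event that three or more do contributes $O(\delta^4)$. So (25) gives
$$\limsup\,b(J)/\varepsilon\le F(\gamma)\,[K_L(\lambda(\gamma))+C].$$
Below the support of $F$, $b(J)$ is eventually zero.

For a uniform bound, let $\Delta$ be the increment of $\sqrt F$ over $J$. Choose $\gamma_-=y_0\le\dots\le y_n=\gamma_+$ so that $\sqrt F$ increases by at most $\Delta/n$ on each open interval $(y_{l-1},y_l)$. Cut arm $k$ at the levels $F_k(y_l-)$ and $F_k(y_l)$. A loss occurs only when the two largest $\kappa_k$ lie in the same open interval. For independent events, the probability that at least two occur is at most the square of the probability that at least one does. Thus each interval gives a probability of at most
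$$\frac{[F(y_l-)-F(y_{l-1})]^2}{F(y_l-)}\le\frac{4\Delta^2}{n^2}.$$
Consequently $b(J)\le4L\delta\Delta^2/n^2+2Cn\varepsilon$. Optimizing $n$ bounds $b(J)/\varepsilon$ by a constant times $1+(\Delta/\delta)^{2/3}$.

Since $\sum_J\Delta\le1$, the step functions $b(J)/\varepsilon$ are bounded in $L^{3/2}$ on a bounded interval, hence uniformly integrable. Therefore
$$\limsup\varepsilon^{-2/3}\sum_Jb(J)\le\frac1L\int FK_L(\lambda)\,d\gamma+O(1/L).$$
A common uniform grid in (8) bounds $K_L/L$ by a constant times $1+(\sum_k\lambda_k)^{2/3}$, and $F(\sum_k\lambda_k)^{2/3}\le(F')^{2/3}$. Dominated convergence, as $L\to\infty$, gives the upper bound in (9).

5.3. *Lower bound.* Take the gamble of a strategy $T$ with $v(T)\ge V(\varepsilon c)-\varepsilon$. Let $G_k(y)$ be the length of $\{x>0:g_k(x)\le y\}$, so that $F_k=G_k\wedge1$. At step $n$, with $i=k_n$, put
$$\xi_n(y)=a_n\wedge G_i(y)-b_n\wedge G_i(y).$$
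Let $\pi_n(y)$ be the volume of the part of $[0,u_{n-1}^{-i}]$ on which $\bigvee_{j\ne i}g_j>y$. At this step, the integral of $\bigvee_kg_k$ over $[0,u]$ falls by the payoff before costs plus $\int\pi_n\xi_n\,dy$. Summing over $n$,
$$V-v(T)=\int_0^\infty I(y)\,dy+\varepsilon Q\sum_nc_{k_n}|u_n|,\qquad I(y)=Q\sum_n\pi_n(y)\xi_n(y).\tag{26}$$
By Jensen's inequality, $\xi_n$ has nonnegative conditional mean. So $I\ge0$, and $I$ can only decrease if $\pi_n$ is replaced by a smaller nonnegative predictable variable. By Section 5.2, $\int I\to0$.

Let $X(J)$ be $\int_JI$ plus the expected cost of the steps that end with $b_n\in(\alpha_{k_n},\beta_{k_n})$. Then $\sum_JX(J)\le V-v(T)$. We show that, at every regular $\gamma$,
$$\liminf X(J)/\varepsilon\ge F(\gamma)K_L(\lambda(\gamma)).\tag{27}$$
Fatou's lemma, first in $\varepsilon$ and then in $L$, will complete the proof of (9). We may assume that at least two arms are active.

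*The discount.* Fix a small $\eta>0$, and choose $y=y(\varepsilon)\in(\gamma-2\eta,\gamma-\eta)$ with $I(y)\to0$. For small $\varepsilon$, each active arm has $G_j=F_j$ up to $\gamma_+$, and $\alpha_j-G_j(y)\ge\eta'$ for a fixed $\eta'>0$. Let $\sigma$ be the first $n$ at which $u_n^j\le\alpha_j$ for all active $j$. Put
$$w_n=\prod_l\big(u^l_{n\wedge(\sigma-1)}\wedge G_l(y)\big),$$
and let $w_n^{ij}$ be the same product without the factors $i$ and $j$.

These products can change at step $n$ only on the predictable event that $n\le\sigma$ and some active $j\ne k_n$ has $u_{n-1}^j>\alpha_j$. On that event, $n<\sigma$. Hence they are supermartingales. On the same event, $w_{n-1}-w_n$ is $\xi_n(y)$ times a predictable factor that is at most $\pi_n(y)/\eta'$. Therefore
$$Qw_\sigma\ge F(y)-I(y)/\eta'.\tag{28}$$

*A pair of active arms.* Fix active arms $i,j$. Truncate their levels at $\beta_i,\beta_j$, which preserves the supermartingale property, and put $h_k=g_k\vee\gamma_-$. If step $n$ moves arm $i$ from $a$ to $b$, define
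$$D_n^{ij}=\int_b^a\!\int_0^{u^j_{n-1}}(h_j-h_i)^+\,dx_j\,dx_i.$$
Define it symmetrically if arm $j$ moves, and as 0 otherwise.

Let $\bar h_k$ be the average of $h_k$ over the intervals determined by $\alpha_k$ and the levels visited up to step $n$. Let $\Sigma_n$ be the integral of $h_i\vee h_j-\bar h_i\vee\bar h_j$ over the part of $[0,\beta_i]\times[0,\beta_j]$ outside $[0,u_n^i]\times[0,u_n^j]$. Then $\Sigma_0=0$, $\Sigma_n\ge0$ and $\Sigma_\sigma=S_{ij}(\Pi)$, where $\Pi$ consists of the levels visited inside the window before $\sigma$.

At a step of arm $i$, first add $b$ to the partition. By Jensen's inequality, this does not increase $\Sigma$. Then move the corner of the rectangle. This adds $D_n^{ij}-\bar D_n^{ij}$, where $\bar D$ is computed from $\bar h$. Since $\bar h_i\le h_i(a)$ below $a$ and $\bar h_i\ge h_i(a)$ above $a$,
$$\bar D_n^{ij}\ge(a-b)\int_0^{u^j_{n-1}}(\bar h_j-h_i(a))^+\,dx_j.$$
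The integral is predictable, so $\bar D_n^{ij}$ has nonnegative conditional mean. Now $w^{ij}$ is constant at the steps of $i$ and $j$, while $\Sigma$ is constant at all other steps. It follows that
$$Q\sum_{n\le\sigma}w_{n-1}^{ij}D_n^{ij}\ \ge\ Q[w_\sigma^{ij}\Sigma_\sigma]\ \ge\ Q\Big[w_\sigma\frac{S_{ij}(\Pi)}{F_i(\gamma)F_j(\gamma)}\Big].\tag{29}$$

*Summation.* For $y'\in J$, $n\le\sigma$ and active $i=k_n$,
$$\pi_n(y')\ge\sum_{j\ne i,\ j\text{ active}}w_{n-1}^{ij}\big(u_{n-1}^j\wedge\beta_j-F_j(y')\big)^+,$$
because the terms are volumes of disjoint subsets. Multiply by $\xi_n(y')$, take expectations and integrate over $J$. This shows that $\int_JI$ is at least the sum of the left sides of (29) over active pairs.

A step that creates a point of $\Pi_k$ costs $\varepsilon c_k|u_n|\ge\varepsilon c_kw_n$, and $w$ is a supermartingale. So $X(J)$ is at least $Qw_\sigma$ times the infimum in (25), taken over the active arms. Use (28), let $\varepsilon\to0$, and then let $\eta\to0$. This proves (27).

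5.4. *The constants.* Given sets $\Pi_k\subset(0,L)$, traverse all their intervals at unit speed, in increasing order of midpoint. This defines a path $x(t)$, $0\le t\le dL$, from the origin to $(L,\dots,L)$. Of two coordinates, the one traversed later has the larger midpoint. The double integral in (8) is therefore
$$\tfrac12\int[(x_j-x_i)^+]^2dx_i+\tfrac12\int[(x_i-x_j)^+]^2dx_j=\tfrac12\int(x_i-x_j)^2dx_i.\tag{30}$$
The equality holds because $x_i-x_j$ vanishes at both ends of the path. Put $n_k=\#\Pi_k+1$. We use the fact that a function of slope $a$ on an interval of length $l$ has squared integral at least $a^2l^3/12$, with equality when it is centered.

For two arms, (30) is at least $L^3/(24n_k^2)$, for both $k=1$ and $k=2$. Thus
$$K\ge\inf_{\nu>0}\Big\{\frac{\lambda_1\lambda_2}{24\nu^2}+(c_1+c_2)\nu\Big\}.$$

For $d$ equal arms, put $y_k=x_k-t/d$. Then $\sum_ky_k=0$ and $\int y_k^2\,dx_k=d^{-1}\int y_k^2\,dt$. So the sum of (30) over pairs is $\frac12\sum_k\int y_k^2\,dt$. The function $y_k$ has slope $(d-1)/d$ on $n_k$ intervals of total length $L$. It has slope $-1/d$ on at most $n_k+1$ intervals of total length $(d-1)L$. Hence
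$$\int y_k^2\,dt\ge\frac{(d-1)^2L^3}{12d(n_k+1)^2},\qquad K\ge\inf_{\nu>0}\Big\{\frac{\lambda_1^2(d-1)^2}{24\nu^2}+dc_1\nu\Big\}.$$

In both cases, lattices of mesh $1/\nu$, successively shifted by $1/(d\nu)$, give equality up to boundary terms that stay bounded as $L\to\infty$. Minimizing over $\nu$ yields the two formulas in Theorem 2. □
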